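# Approximate Nash Equilibria via Linearly Many Continuous Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

An eigenvalue method turns the payoffs of a game into a list of candidate strategy profiles and keeps those that pass an equilibrium test. This work asks how short the list can be if it must contain one approximate Nash equilibrium and its entries may be arbitrary continuous functions of the payoffs. For two-player games with $m\ge3$ rows and payoffs in $[0,1]$, we show that $m$ candidates suffice for every number of columns and every positive accuracy. More than $m/2$ are necessary when there are enough columns and the accuracy is fine enough. Both bounds come from a theorem on Brouwer fixed points. For $n\ge2$, every compact family of continuous self-maps of an $n$-dimensional convex body admits $n+1$ continuous candidates, however many parameters it has, and some families need $\lceil n/2\rceil+1$. The upper bounds are existence results and do not give efficient algorithms.

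## 1 Introduction

Approximating a Nash equilibrium (NE) of a general-sum game to high accuracy is PPAD-hard [3, 6]. It is therefore useful to know which kinds of solver can represent an answer at all, apart from their running time.

Many solvers are continuous functions of the payoffs. Examples include a fixed number of gradient steps, a well-posed least squares problem, and a trained neural network [8, 13]. Equilibria appear and disappear as payoffs vary, so one such function cannot solve every game. The natural remedy is to produce several candidates and test them.

Our starting point is the method of Gemp [10]. It writes the equilibrium conditions of a Tsallis-regularized game as a multivariate polynomial problem (MVP), whose degree grows with the inverse temperature $\tau^{-1}$. It then computes the null space of a Macaulay matrix and solves a final eigenproblem, in which each eigenvector is a candidate. For two players, $\tau=1$ gives a least squares problem with a single candidate. Lowering $\tau$ improves the accuracy guarantee but raises the Bézout number of the system to $\tau^{-(m_1+m_2)}$, where $m_i$ counts player $i$'s actions. The final eigenproblem already has order $81$ for a $2\times2$ game with $\tau=1/3$. That work asks about learned nonlinear representations, and about continuous strategy spaces treated through infinite matrices. Behind both lies a basic question: if one equilibrium is enough, must the final eigenproblem grow with the degree and the accuracy?

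For complex roots such growth is unavoidable. Smale [22] related the branching of root-finding algorithms to the Schwarz genus [20]. Vassiliev [23] showed that approximating even one complex root of a polynomial of prime-power degree $D$ takes $D$ continuous branches, although the answer lies in a plane. He later asked for the corresponding numbers for real systems of any degree and any number of variables [24, Section 2]. In game theory, Pauly [19] classified the discontinuity of exact equilibria, and Milionis et al. [15] found topological obstructions to convergent dynamics. The only general published bound we know for our question is the dimension bound: $k+1$ candidates suffice for a compact family with $k$ parameters.

In this work, we show that the dimension $n$ of the strategy space alone bounds the number of candidates. For $n\ge2$, there are $n+1$ continuous candidates for any compact family of fixed point problems, at any positive accuracy. We also construct families that need $\lceil n/2\rceil+1$. For games, one player can be left out of the dimension count. The same bounds hold for the order of the final eigenproblem.

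The upper bound uses an iteration on weighted lists of approximate solutions that erases every topological obstruction to choosing such a list continuously. Weighted lists are Schwarz's joins [20], and the iteration is a form of Dold's fixed point transfer [7]. Removing obstructions with homologically trivial self-maps is an idea from the theory of group actions [1, 4]. The lower bound combines an Euler class argument in the style of [9] with a tree of spheres, as in [11]. It was suggested by the Sullivan conjecture [16], which it does not use.

## 2 Background

There are $N\ge2$ players. Player $i$ has a compact convex strategy set $\mathcal X_i$ in a Euclidean space. The utility $u_i$ is continuous on $\mathcal X=\prod_i\mathcal X_i$ and concave in $x_i$. We call this a *concave game*. In a *finite game*, $\mathcal X_i$ is the simplex on $m_i\ge2$ actions and $u_i$ is multilinear. The *exploitability* of a profile is
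$$\operatorname{expl}(u,x)=\max_i\max_{x_i'\in\mathcal X_i}\big[u_i(x_i',x_{-i})-u_i(x)\big].$$
An $\epsilon$-NE is a profile with exploitability at most $\epsilon$. The *residual* of a point $x$ under a map $F$ is the Euclidean norm $\|x-F(x)\|$. We write $a_+=\max(a,0)$.

**Assumption 1 (Compact Families).** Every family of games or maps consists of continuous functions on a common domain and is compact in the supremum norm.

The finite games of a given shape with payoffs in $[0,1]$ form such a family.

### 2.1 Candidates via Eig

A family $\mathcal G$ of games *admits $d$ candidates at accuracy $\epsilon$* if there are continuous maps $s_1,\dots,s_d:\mathcal G\to\mathcal X$ such that, for each $u\in\mathcal G$, some $s_j(u)$ is an $\epsilon$-NE. For a family of self-maps, we replace exploitability by the residual.

The next definition abstracts the last steps of [10, Algorithm 2]. An *eigensolver of order $d$ and accuracy $\epsilon$* consists of continuous maps
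$$R:\mathcal G\to\mathbb R^{d\times d},\qquad Z:\mathcal G\to\mathbb R^{(1+k)\times d},\qquad \operatorname{read}:\mathbb R^k\to\mathcal X,$$
for some $k$. For each game, $R(u)$ must have a real eigenvalue with the following property. For every real eigenvector $\xi$ of that eigenvalue, $\psi=Z(u)\xi$ has $\psi_0\ne0$, and $\operatorname{read}(\psi_{1:k}/\psi_0)$ is an $\epsilon$-NE.

**Proposition 1.** A list of $d$ candidates gives an eigensolver of order $d$ with the same accuracy. An eigensolver of order $d$ and accuracy $\epsilon$ gives $d$ candidates at every accuracy $\epsilon'>\epsilon$.

The proof is in Appendix A. From now on we count candidates.

### 2.2 Weighted Lists

Let $\Delta\subset\mathbb R^{n+1}$ be the probability simplex, and let $U$ be a nonempty compact polyhedron. A *weighted list* is a pair $(\lambda,x)\in\Delta\times U^{n+1}$, where the entry $x_j$ is ignored if $\lambda_j=0$. The space $Y(U)$ of weighted lists is the join of $n+1$ copies of $U$. We embed it in Euclidean space by the coordinates $(\lambda_j,\lambda_jx_j)_{j=0}^n$. It is simply connected when $n\ge2$ [17].

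We also use cellular approximation, the Hurewicz, Künneth and Leray–Hirsch theorems [12], and mod 2 Thom and Euler classes [18].

## 3 Our Formulation and Methods

We establish

- bounds on the number of candidates for fixed points, which give
- the same bounds for finite games, and
- extensions to concave games and polynomial systems (Section 5).

**Theorem 2 (Fixed Points).** Let $X$ be a compact convex set of dimension $n\ge2$ in a Euclidean space.

(a) Every compact family of continuous maps $X\to X$ admits $n+1$ candidates at every accuracy $\delta>0$.

(b) Some compact family of uniformly Lipschitz maps $X\to X$ needs at least $\lceil n/2\rceil+1$ candidates at some accuracy $\delta>0$.

(c) If $n=2$, some such family needs three.

**Theorem 3 (Finite Games).** Consider all $m_1\times\dots\times m_N$ games with payoffs in $[0,1]$, and suppose that $n=\sum_{i<N}(m_i-1)\ge2$.

(a) For every $m_N$ and every $\epsilon>0$, these games admit $n+1$ candidates at accuracy $\epsilon$.

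(b) There is an absolute constant $C$ such that, if $m_N\ge2^{Cn^2}$ and $\epsilon\le2^{-Cn}$, at least $\lceil n/2\rceil+1$ candidates are needed, and three are needed if $n=2$.

Both statements also hold for the order of an eigensolver.

For two-player games with $m\ge3$ rows, the worst case over columns and accuracies therefore lies between $\lfloor m/2\rfloor+1$ and $m$. This section proves the upper bounds, and Section 4 proves the lower bounds.

### 3.1 NE via Fixed Points

We deduce Theorem 3(a) from Theorem 2(a). The argument applies to any compact family of concave games.

Choose $\gamma>0$ with $\gamma\|x_i\|^2\le\epsilon/2$ on every $\mathcal X_i$. Let $\mathrm{BR}_i(u,x_{-i})$ maximize $u_i(x_i,x_{-i})-\gamma\|x_i\|^2$. On a simplex this is a quadratic Tsallis bonus. The maximizer is unique, and hence continuous in $(u,x_{-i})$.

Put $X=\prod_{i<N}\mathcal X_i$. For $x\in X$, define
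$$\hat x=(x,\mathrm{BR}_N(u,x)),\qquad F_u(x)=\big(\mathrm{BR}_i(u,\hat x_{-i})\big)_{i<N}.$$
If $F_u(x)=x$, then $\operatorname{expl}(u,\hat x)\le\epsilon/2$. By compactness, there is $\delta>0$ such that residual at most $\delta$ implies $\operatorname{expl}(u,\hat x)\le\epsilon$, uniformly in $u$. The map $u\mapsto F_u$ is continuous, so candidates for the maps $F_u$ give candidates for the games. ∎

### 3.2 Fixed Points via Overwriting

After a similarity, we may assume that $X$ lies in the relative interior of $\Delta$. Extend each map $F:X\to X$ to $\Delta$ by first applying the nearest-point projection $\Pi_X$. A point of $\Delta$ now has two roles: it is a vector of weights, and it is a place to evaluate $F$.

Fix $0<\eta<\operatorname{dist}(X,\partial\Delta)$, and let $c$ be the barycenter of $\Delta$. If $\lambda\ne F(\lambda)$, let $p(\lambda)$ be the point where the ray from $F(\lambda)$ through $\lambda$ meets $\partial\Delta$. Define
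$$\rho(\lambda)=\big(1-\|\lambda-F(\lambda)\|/\eta\big)_+,\qquad \mu_F(\lambda)=(1-\rho(\lambda))\,p(\lambda)+\rho(\lambda)\,c,$$
with $\mu_F=c$ at fixed points. This is continuous in $(F,\lambda)$, and
$$\mu_F(\lambda)=\lambda\ \text{ on }\partial\Delta,\qquad \mu_F(\lambda)\notin\partial\Delta\ \Longrightarrow\ \|\lambda-F(\lambda)\|<\eta. \tag{1}$$

Finally, put $\zeta(\mu)=\mu-2(\min_j\mu_j)\mathbf 1$. It equals $\mu$ on $\partial\Delta$ and has a negative coordinate elsewhere. In particular, it is never zero.

> **Algorithm 1: Overwrite step $\phi_F$**
>
> 1. Given: a weighted list $(\lambda,x)$
> 2. Compute $z=\zeta(\mu_F(\lambda))$
> 3. For each $j$ with $z_j<0$, replace $x_j$ by the point $\lambda$
> 4. Return the list with new weights $|z_j|/\|z\|_1$

By (1), only approximate fixed points are ever written into the list. An entry switches between its old and new values only where its new weight is zero, which keeps the step continuous.

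**Lemma 4 (Forgetting).** Let $n\ge2$, and let $U\subset\Delta$ be a compact polyhedron containing every point of residual at most $\eta$ under $F$. Then $\phi_F$ maps $Y(U)$ to itself, and is jointly continuous in the list and in such $F$. For every continuous $g:S^k\to Y(U)$, the map $\phi_F^M\circ g$ is null-homotopic for all large $M$.

The proof is in Appendix B.

**Proof of Theorem 2(a).** Take $\eta\le\delta/3$. Compactness and a partition of unity give members $F_1,\dots,F_l$ of the family and a continuous map $F\mapsto t(F)$ into the simplex $B=\Delta^{l-1}$, such that $\|F-F_{t(F)}\|_\infty\le\eta$. Here $F_t=\sum_at_aF_a$. It suffices to find $n+1$ continuous functions of $t\in B$, one of which always has residual at most $2\eta$ under $F_t$. Write $\phi_t=\phi_{F_t}$.

Triangulate $B$ and $\Delta$ so finely that $\|\lambda-F_t(\lambda)\|$ varies by at most $\eta$ on each product of simplices. For a closed simplex $\sigma$ of $B$, let $U_\sigma$ be the union of the closed simplices of $\Delta$ that contain a point of residual at most $\eta$ for some $t\in\sigma$. Then:

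- $U_\sigma$ is nonempty, by Brouwer's theorem;
- $U_{\sigma'}\subset U_\sigma$ whenever $\sigma'\subset\sigma$;
- the residual is at most $2\eta$ throughout $\sigma\times U_\sigma$.

Call a continuous map $s$ on a subcomplex of $B$ a *section* if $s(\sigma)\subset Y(U_\sigma)$ for each of its simplices. If $s$ is a section, then so is $t\mapsto\phi_t(s(t))$, by Lemma 4.

We build a section one skeleton at a time, choosing it arbitrarily on the vertices. Suppose $s$ is a section on the $(k-1)$-skeleton, and put $s_M(t)=\phi_t^M(s(t))$. Let $\sigma$ be a $k$-simplex and fix $t_0\in\sigma$. The maps
$$t\mapsto\phi^M_{(1-\theta)t+\theta t_0}(s(t)),\qquad \theta\in[0,1],$$
form a homotopy in $Y(U_\sigma)$ from $s_M|_{\partial\sigma}$ to $\phi_{t_0}^M\circ s|_{\partial\sigma}$. By Lemma 4, the latter is null-homotopic for large $M$. There are finitely many simplices, so one $M$ works for all of them. Then $s_M$ extends to a section on the $k$-skeleton.

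We end with a section $(\lambda(t),x(t))$ on all of $B$. For $j=0,\dots,n$, set
$$y_j(t)=\Pi_X\!\left(\frac{\lambda_j(t)\,x_j(t)}{\max\{\lambda_j(t),\,1/(n+1)\}}\right).$$
These maps are continuous. For each $t$, some $\lambda_j(t)\ge1/(n+1)$, and then $y_j=\Pi_X(x_j)$. Since $F_t(y_j)=F_t(x_j)\in X$ and $\Pi_X$ is nonexpansive, $y_j$ has residual at most $2\eta$. ∎

## 4 Hard Instances

We first construct hard families of maps, and then turn them into games.

### 4.1 Lower Bound via Soft Decision Trees

Let $r=\lceil n/2\rceil$. A binary word $w$ of length $i-1<r$ is a *node at level $i$*. The parameters are a bias $t\in Q=[0,1]^r$ and a unit vector $v_w\in\mathbb R^n$ at each node. Thus $v\in E=\prod_wS^{n-1}$.

Define maps $F_w:\mathbb R^n\to\mathbb R^n$ recursively. For words of length $r$, set $F_w=0$. For a node at level $i$, set
$$F_w(x)=\alpha\Big[v_w+\tfrac1{10}F_{w0}\big(10(x-v_w)\big)\Big]+(1-\alpha)\Big[-v_w+\tfrac1{10}F_{w1}\big(10(x+v_w)\big)\Big], \tag{2}$$
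where $\alpha$ is $\frac12+\langle v_w,x\rangle+2t_i$ clipped to $[0,1]$. Let $F^{t,v}$ be the map at the root. By induction, $\|F_w\|\le10/9$. Each level adds at most $20/9$ to the Lipschitz constant, so $F^{t,v}$ is $3r$-Lipschitz.

The group $V=\mathbb F_2^r$, with basis $e_1,\dots,e_r$, acts on $E$. For $g\in V$ and a node $w$ at level $i$, the action is
$$(gv)_w=(-1)^{g_i}\,v_{w+(g_1,\dots,g_{i-1})}. \tag{3}$$
So $e_i$ reverses the vectors at level $i$ and exchanges the two subtrees below each of them. When $t_i=0$, this only exchanges the two terms in (2). Hence
$$t_i=0\ \Longrightarrow\ F^{t,e_iv}=F^{t,v}. \tag{4}$$

We label points by following the all-zero branch. Write $v^i$ for the vector at node $0^{i-1}$, and put
$$x^1=x,\qquad x^{i+1}=10(x^i-v^i),\qquad s_i=\langle v^i,x^i\rangle.$$
The *label* $\ell(v,x)$ is the least $i\le r$ with $s_i<1/2$, or $0$ if there is no such $i$.

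**Lemma 5.** Let $\Omega$ be the set of triples $(t,v,x)$ with $\|x-F^{t,v}(x)\|<10^{-r}$.

(i) The label is locally constant on $\Omega$.

(ii) On $\Omega$, if $t_i=1$ then the label is not $i$.

(iii) If $\ell(v,x)=0$, then $\ell(e_iv,x)=i$.

*Proof.* If $s_j\ge1/2$, then $\alpha=1$ at node $0^{j-1}$. The residual of $x^{j+1}$ under $F_{0^j}$ is then ten times that of $x^j$ under $F_{0^{j-1}}$.

Take a triple in $\Omega$ with $s_1,\dots,s_{i-1}\ge1/2$. Then $x^i$ has residual below $1/10$, so $\|x^i\|<3/2$. If $s_i\ge1/2$ or $t_i=1$, then $\alpha=1$ at level $i$, and (2) gives $s_i\ge1-\frac19-\frac1{10}>\frac34$. This proves (ii). It also shows that all the inequalities determining the label are strict, which proves (i). For (iii), note that $e_i$ preserves $s_1,\dots,s_{i-1}$ and negates $s_i$. ∎

Appendix C proves the following Borsuk–Ulam type statement.

**Lemma 6.** Suppose $2r\le n+1$. Let $f:Q\times E\to\mathbb R^r$ be continuous, and suppose that for each $i$,
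$$f_i(t,v)\le0\ \text{ when }t_i=1,\qquad f_i(t,v)+f_i(t,e_iv)\ge0\ \text{ when }t_i=0.$$
Then $f$ has a zero.

**Proof of Theorem 2(b).** Identify the affine hull of $X$ with $\mathbb R^n$, so that $X$ contains a ball of radius $2\kappa$ about the origin. We use the self-maps $x\mapsto\kappa F^{t,v}(x/\kappa)$ of $X$ and the accuracy $\delta=\kappa10^{-r}/2$.

Suppose $r$ candidates suffice. After rescaling, they are continuous functions $y_j(t,v)$. Their residuals $\delta_j(t,v)$ under $F^{t,v}$ satisfy $\min_j\delta_j<10^{-r}$. For $i=0,\dots,r$, define
$$W_i(t,v)=\sum_{j=1}^r\big(10^{-r}-\delta_j(t,v)\big)_+\;\mathbf 1\big[\ell(v,y_j(t,v))=i\big].$$
These functions are continuous by Lemma 5(i), and their sum is positive. Put $f_i=W_i-W_0$ for $i=1,\dots,r$.

If $t_i=1$, Lemma 5(ii) gives $W_i=0$, so $f_i\le0$. If $t_i=0$, the candidates at $v$ and $e_iv$ coincide by (4), because they depend only on the map. Lemma 5(iii) then gives
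$$W_i(t,e_iv)\ge W_0(t,v),\qquad W_i(t,v)\ge W_0(t,e_iv).$$

Lemma 6 now yields a point where $W_0=\dots=W_r>0$. All $r+1$ labels occur there, but each of the $r$ candidates has only one label. This is a contradiction. ∎

Theorem 2(c) uses a different family, given in Appendix D.

### 4.2 Fixed Points via NE

We use an imitation game, following [2, 14]. Let $X=\prod_{i<N}\mathcal X_i$ be the product of the first $N-1$ simplices. Let $F:X\to X$ be $L$-Lipschitz, and put $h(x)=F(x)-x$.

Player $N$ chooses a point $b$ from a fixed $\eta$-net of $X$. Let $e(a)\in X$ be the vertex given by the actions $a$ of the other players. Set
$$u_N(a,b)=1-\frac{\|b-e(a)\|^2}{4n},\qquad u_i(a,b)=\frac34+\frac14\,h(b)_{i,a_i}\quad(i<N).$$
These payoffs lie in $[1/2,1]$ and depend continuously on $F$.

**Lemma 7.** If $(x,y)$ is an $\epsilon$-NE with $\epsilon\le\eta^2/(4n)$, then $\|h(x)\|\le(2L+3)\eta$.

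*Proof.* The expectation $\mathbb E_{a\sim x}\|b-e(a)\|^2$ equals $\|b-x\|^2$ plus a term independent of $b$. Player $N$'s equilibrium condition therefore gives
$$\mathbb E_{b\sim y}\|b-x\|^2\le\eta^2+4n\epsilon\le2\eta^2.$$
So $\bar h=\mathbb E_{b\sim y}h(b)$ is within $\sqrt2(L+1)\eta$ of $h(x)$.

Each player $i<N$ may deviate to $F(x)_i$. Summing these $N-1\le n$ conditions gives $\langle h(x),\bar h\rangle\le4n\epsilon\le\eta^2$. Thus $\|h(x)\|^2\le\eta^2+\sqrt2(L+1)\eta\|h(x)\|$, which implies the claim. ∎

**Proof of Theorem 3(b).** Within its affine hull, $X$ contains a ball of radius $1/(n+1)$. Section 4.1 thus gives a hard family with $L=3r$ and $1/\delta=2^{O(n)}$. Take $\eta=\delta/(2L+3)$. A volume bound gives an $\eta$-net with $2^{O(n^2)}$ points. For larger $m_N$ we repeat points.

By Lemma 7, candidates for the games at accuracy $\eta^2/(4n)$ give candidates for the maps at accuracy $\delta$. For $n=2$, use the family of Theorem 2(c) and enlarge $C$. Proposition 1 transfers the bounds to eigensolvers, after a further increase of $C$. ∎

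## 5 Discussion

We now turn to the limits of these results, and to their consequences for continuous games and polynomial systems.

### 5.1 Limitations

We give no bound on the number of overwrite steps or on the cost of evaluating the candidates. The eigenproblem is small because the difficulty has moved into its continuous input data. It also supplies just one approximate equilibrium, whereas the method of [10] aims to recover all of them.

For $n\ge3$, our bounds differ by a factor of less than two, and we have not determined the exact value. The lower bound for finite games uses a fine accuracy and one player with very many actions. We do not claim that linear growth is necessary when all players have similar numbers of actions. Finally, we measure error by exploitability or residual, not by distance to an exact solution.

### 5.2 Continuous Strategy Spaces

Continuous strategy spaces do not force an infinite final eigenproblem.

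**Corollary 8.** A compact family of concave games with $n=\sum_{i<N}\dim\mathcal X_i\ge2$ has an eigensolver of order $n+1$ at every positive accuracy. Some such two-player families need order at least $\lceil n/2\rceil+1$ at some positive accuracy.

*Proof.* Section 3.1 and Proposition 1 give the upper bound. For the lower bound, take $F$ from Theorem 2(b). On $X\times X$, set $u_1=-\|x-F(y)\|^2$ and $u_2=-\|y-x\|^2$. An $\epsilon$-NE satisfies $\|x-F(x)\|\le(1+L)\sqrt\epsilon$. ∎

The upper bound covers Tsallis-regularized finite games at every temperature, since they are concave. The lower bounds apply to any continuous solver. This includes a network with several output heads, and a list of continuous warm starts followed by a fixed number of continuous updates.

### 5.3 MVP Perspective

Let $\mathcal P_D$ consist of the systems $p=(p_1,\dots,p_n)$ of real polynomials in $n$ variables with degree at most $D$ and coefficients in $[-1,1]$, subject to a sign condition on the cube $[-1,1]^n$. We require $p_i\le0$ on the face $x_i=-1$ and $p_i\ge0$ on the face $x_i=1$.

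**Corollary 9.** Let $n\ge2$. For every $D$ and $\delta>0$, there are $n+1$ continuous maps $\mathcal P_D\to[-1,1]^n$, one of which always returns a point with $\|p(x)\|\le\delta$. At least $\lceil n/2\rceil+1$ are needed when $D$ is large and $\delta$ is small.

*Proof.* Let $X$ be the cube. The fixed points of $x\mapsto\Pi_X(x-p(x))$ are the zeros of $p$ in $X$. Theorem 2(a) and compactness give the upper bound.

For the lower bound, replace each $F$ in Theorem 2(b) by its Bernstein approximation $\tilde F$ of a fixed large degree. This maps $X$ to $X$, depends continuously on $F$, and approximates $F$ uniformly over the family. A fixed positive multiple of $x-\tilde F(x)$ lies in $\mathcal P_D$ for large $D$. ∎

Such a system may have $D^n$ isolated complex roots. Nevertheless, the number of branches needed for one approximate real solution stays bounded as $D$ grows. For these systems, this settles the residual version of Vassiliev's question in the limit of large degree, to within a factor of two.

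### 5.4 Future Work

The first open case is $n=3$, where the worst-case number of candidates is three or four. It would also be useful to know how the count increases when the candidates must have moderate Lipschitz constants or be computed by small networks.

## 6 Conclusion

For $n\ge2$, the worst-case number of continuous candidates needed to approximate a fixed point in dimension $n$ lies between $\lceil n/2\rceil+1$ and $n+1$. The upper bound holds for every compact family, whatever its degree, its number of parameters or the positive accuracy required. In two-player games with $m\ge3$ rows, a final eigenproblem of order $m$ can therefore always represent an approximate equilibrium. With enough columns and fine enough accuracy, one of order at most $m/2$ cannot.

## References

1. S. Avvakumov, R. Karasev, A. Skopenkov. Stronger counterexamples to the topological Tverberg conjecture. *Combinatorica*, 2023.
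2. Y. Babichenko. Query complexity of approximate Nash equilibria. *J. ACM*, 2016.
3. X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM*, 2009.
4. P. Conner, E. Floyd. On the construction of periodic maps without fixed points. *Proc. AMS*, 1959.
5. M. Culler, J. Morgan. Group actions on $\mathbb R$-trees. *Proc. London Math. Soc.*, 1987.
6. C. Daskalakis, P. Goldberg, C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.*, 2009.
7. A. Dold. The fixed point transfer of fibre-preserving maps. *Math. Z.*, 1976.
8. Z. Duan et al. Is Nash equilibrium approximator learnable? arXiv:2108.07472.
9. E. Fadell, S. Husseini. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory Dynam. Systems*, 1988.
10. I. Gemp. Nash equilibria via stochastic eigendecomposition. arXiv:2411.02308.
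11. M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.*, 2003.
12. A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.
13. L. Marris et al. Turbocharging solution concepts: solving NEs, CEs and CCEs with neural equilibrium solvers. *NeurIPS*, 2022.
14. A. McLennan, R. Tourky. From imitation games to Kakutani. Manuscript, 2005.
15. J. Milionis, C. Papadimitriou, G. Piliouras, K. Spendlove. Nash, Conley, and computation: impossibility and incompleteness in game dynamics. arXiv:2203.14129.
16. H. Miller. The Sullivan conjecture on maps from classifying spaces. *Ann. of Math.*, 1984.
17. J. Milnor. Construction of universal bundles, II. *Ann. of Math.*, 1956.
18. J. Milnor, J. Stasheff. *Characteristic Classes*. Princeton University Press, 1974.
19. A. Pauly. How discontinuous is computing Nash equilibria? arXiv:0907.1482.
20. A. Schwarz. The genus of a fiber space. *AMS Translations* 55, 1966.
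21. J.-P. Serre. *Trees*. Springer, 1980.
22. S. Smale. On the topology of algorithms, I. *J. Complexity*, 1987.
23. V. Vassiliev. Cohomology of braid groups and the complexity of algorithms. *Funct. Anal. Appl.*, 1988.
24. V. Vassiliev. A few problems on monodromy and discriminants. arXiv:1504.01997.

## A Eigensolvers as Candidate Lists

We prove Proposition 1. Given candidates $s_j$, take $R=\operatorname{diag}(1,\dots,d)$, let column $j$ of $Z$ be $(1,s_j)$, and let $\operatorname{read}=\Pi_{\mathcal X}$.

Conversely, let $\lambda_j(u)$ be the $j$th smallest real part of an eigenvalue of $R(u)$, counted with multiplicity. This is continuous in $u$. Let $A_j(u)$ be the matrix $R-\lambda_jI$ with row $0$ of $Z$ appended. On the open set where $A_j$ has full column rank, define
$$\xi_j=A_j^\dagger(0,\dots,0,1)^\top,\qquad s_j=\operatorname{read}\big((Z\xi_j)_{1:k}\big).$$
These maps are continuous there. Let $O_j$ be the open subset on which $s_j$ has exploitability below $\epsilon'$.

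For each game, the eigenvalue promised by the eigensolver equals some $\lambda_j$. None of its eigenvectors has $\psi_0=0$, so $A_j$ has full column rank and $\xi_j$ is the eigenvector with $\psi_0=1$. Hence the sets $O_j$ cover $\mathcal G$.

Take a partition of unity $\beta_j$ with supports inside $O_j$. Put $\theta_j=\min(1,d\beta_j)$ and fix $\bar x\in\mathcal X$. The maps $\theta_js_j+(1-\theta_j)\bar x$ extend continuously to $\mathcal G$, and at every game some $\theta_j$ equals $1$. ∎

## B The Overwrite Step on Homology

We prove Lemma 4. Write $Y=Y(U)$ and $P=U^{n+1}$.

**Continuity.** For $z\in\mathbb R^{n+1}\setminus\{0\}$, $x\in P$ and $u\in\Delta$, let $[z;x,u]$ be the list with embedded coordinates
$$\frac{1}{\|z\|_1}\Big(|z_j|,\ (z_j)_+\,x_j+(-z_j)_+\,u\Big)_{j=0}^n.$$
This is continuous in all its arguments. It lies in $Y$ if $u\in U$ or if $z\ge0$. We have
$$\phi_F(\lambda,x)=[\zeta(\mu_F(\lambda));x,\lambda].$$
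By (1), this lies in $Y$, and it equals $(\lambda,x)$ when $\lambda\in\partial\Delta$. So it descends from $\Delta\times P$ to $Y$, with the required joint continuity.

**A factorization.** Let $A$ be $\Delta\times U$ with $(\mu,u)$ identified with $(\mu,u')$ whenever $\mu\in\partial\Delta$. Its cells are those of $\partial\Delta$, together with the products of the top cell $\iota$ of $\Delta$ with cells of $U$.

Let $\partial Y\subset Y$ consist of the lists with $\lambda\in\partial\Delta$. Then $Y$ is obtained by attaching $\Delta\times P$ to $\partial Y$ along $\partial\Delta\times P$. Form $Y'$ by attaching $A\times P$ in the same way. Define $K:Y'\to Y$ as the identity on $\partial Y$, and by
$$K\big((\mu,u),x\big)=[\zeta(\mu);x,u]$$
on $A\times P$.

Any continuous $\omega:\Delta\to A$ that is the identity on $\partial\Delta$ induces a map $\hat\omega:Y\to Y'$. It is the identity on $\partial Y$ and equals $\omega\times\mathrm{id}$ on $\Delta\times P$.

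In particular, take $\omega(\lambda)=(\mu_F(\lambda),\lambda)$, with the second coordinate ignored when $\mu_F(\lambda)\in\partial\Delta$. This is continuous on each of the closed sets $U$ and $\mu_F^{-1}(\partial\Delta)$, which cover $\Delta$ by (1). For this choice, $\phi_F=K\hat\omega$.

**Writing a constant.** For a vertex $u$ of $U$, put $\omega_u(\lambda)=(\lambda,u)$. The map $K\hat\omega_u$ is null-homotopic, through
$$(\lambda,x)\mapsto\big[(1-\theta)\zeta(\lambda)-\theta\mathbf 1;\ x,\ u\big],\qquad\theta\in[0,1].$$
The signed vector is never zero, because $\zeta(\lambda)$ is nonzero and has a nonpositive coordinate. Its $j$th coordinate is positive only if $\lambda_j>0$, so the formula is well defined on $Y$. At $\theta=1$ it is constant.

**The general case.** By cellular approximation, deform $\omega$ relative to $\partial\Delta$ to a cellular map. This changes $K\hat\omega$ by a homotopy. The $n$-cells of $A$ are the cells $\iota\times u$, where $u$ is a vertex of $U$. On cellular chains, therefore,
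$$\omega_\#(\iota)=\sum_uc_u\,(\iota\times u),\qquad c_u\in\mathbb Z.$$
Taking boundaries gives $\sum_uc_u=1$. It follows that
$$\hat\omega_\#=\sum_uc_u\,(\hat\omega_u)_\#.$$
Indeed, both sides are the identity on cells of $\partial Y$. On a remaining cell $\iota\times e$, with $e$ a cell of $P$, both give $\omega_\#(\iota)\times e$. Consequently,
$$(\phi_F)_*=\sum_uc_u\,(K\hat\omega_u)_*=0\quad\text{on }H_k(Y;\mathbb Z)\text{ for all }k\ge1.$$

**From homology to homotopy.** Let $T$ be the mapping telescope of $Y\xrightarrow{\phi_F}Y\xrightarrow{\phi_F}\cdots$. Its homology and homotopy groups are the direct limits of those of $Y$. Since $n\ge2$, the space $T$ is simply connected. We have just shown that its reduced homology vanishes. By the Hurewicz theorem, all its homotopy groups vanish. So every element of $\pi_k(Y)$ is sent to zero by some iterate of $\phi_F$, and hence by all later iterates. ∎

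## C A Zero via Euler Classes

We prove Lemma 6. All cohomology has coefficients in $\mathbb F_2$.

**A larger parameter space.** Let $\hat E\supset E$ consist of the arrays $(v_w)$ with $\sum_{w\text{ at level }i}\|v_w\|^2=2^{i-1}$ for each $i$. It is a product of $r$ spheres, of which the $i$th has dimension $n2^{i-1}-1$.

The action (3) on $\hat E$ is free. Indeed, if $i$ is the first nonzero coordinate of $g$, then $g$ acts antipodally on the $i$th sphere. Put $M=\hat E/V$, and extend $f$ continuously to $Q\times\hat E$ by Tietze's theorem.

Each $\chi\in\mathbb F_2^r$ defines a real line bundle $L_\chi$ over $M$. Its sections are the functions satisfying $\varphi(gv)=(-1)^{\chi\cdot g}\varphi(v)$. Its mod 2 Euler class is $\sum_i\chi_ia_i$, where $a_i\in H^1(M)$ is the class of $L_{e_i}$.

**The equations.** For a function $\varphi$ on $Q\times\hat E$, the Fourier coefficient
$$\sum_{g\in V}(-1)^{\chi\cdot g}\varphi(t,gv)$$
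is a section of $L_\chi$ over $Q\times M$. Let $\Psi$ collect the following coefficients:

- those of $f_2,\dots,f_r$, for every $\chi\ne0$;
- those of $\|v_{0^{j-1}}\|^2$ for $j=2,\dots,r$, for every $\chi\ne0$ supported on the first $j-1$ coordinates.

Suppose $\Psi=0$. The second group forces all vectors at a given level to have the same norm, so $v\in E$. The first group makes $f_2,\dots,f_r$ constant on the orbit of $v$.

Put $\bar f_i(t,v)=\max_gf_i(t,gv)$, a continuous function on $Q\times M$. A zero of $(\Psi,\bar f)$ gives a zero of $f$ on $Q\times E$, at an orbit point that maximizes $f_1$. The hypotheses of the lemma give
$$\text{where }\Psi=0:\qquad \bar f_i\ge0\ \text{ if }t_i=0,\qquad \bar f_i\le0\ \text{ if }t_i=1. \tag{5}$$

**The Euler class is nonzero.** A character whose last nonzero coordinate is $i$ occurs $(r-1)+(r-i)$ times in $\Psi$. The bundle of which $\Psi$ is a section therefore has Euler class
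$$\mathsf e=\prod_{i=1}^rq_i^{\,2r-1-i},\qquad q_i=\prod_{\chi\in\mathbb F_2^{i-1}}\Big(a_i+\sum_{j<i}\chi_ja_j\Big).$$

Let $M_i$ be the quotient of the first $i$ spheres by $\mathbb F_2^i$. Then $M_i\to M_{i-1}$ is a bundle with fiber $\mathbb{RP}^{n2^{i-1}-1}$, and $a_i$ restricts to the generator on each fiber. By Leray–Hirsch, $H^*(M_i)$ is a free $H^*(M_{i-1})$-module with basis $a_i^k$, for $0\le k<n2^{i-1}$.

The factor $q_i^{2r-1-i}$ is monic in $a_i$, of degree
$$(2r-1-i)\,2^{i-1}\le(n-1)\,2^{i-1}<n2^{i-1}.$$
Its product with any nonzero class from $M_{i-1}$ is thus nonzero. By induction, $\mathsf e\ne0$.

**Conclusion.** Suppose that $(\Psi,\bar f)$ has no zero. Then it pulls the Thom class back to zero in $H^*(Q\times M,\partial Q\times M)$.

Deform it linearly to $(\Psi,\frac12\mathbf 1-t)$, and then to $(0,\frac12\mathbf 1-t)$. By (5), no zero appears on $\partial Q\times M$ during either deformation, so the pulled-back class is unchanged. For the last section, that class is the cross product of the generator of $H^r(Q,\partial Q)$ with $\mathsf e$. This is nonzero by the Künneth theorem, a contradiction. ∎

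## D Three Candidates in the Plane

We prove Theorem 2(c), using the following facts about automorphisms of a tree that invert no edge [5, 21].

- Each either fixes a vertex, or translates a unique axis by a length $\|g\|>0$. We put $\|g\|=0$ in the first case.
- The length is invariant under conjugation, and $\|g^k\|=k\|g\|$ for $k\ge1$.
- If $a$ and $b$ each fix a vertex, then $\|ab\|=2\operatorname{dist}(\operatorname{Fix}a,\operatorname{Fix}b)$.
- Finitely many pairwise intersecting subtrees have a common vertex.

**The family.** Consider pairs $(p,q)$ of monic complex polynomials of degrees $6$ and $5$. We require simple roots, with those of $p$ in one fixed open disc and those of $q$ in a disjoint one. This semialgebraic space deformation retracts onto a compact connected polyhedron $B$. Its fundamental group $\Gamma$ is the product of the braid groups on six and five strands.

Put $h(z)=p(z)\overline{q(z)}$. On the boundary of a large disc $D$ about the origin, $\operatorname{Re}(\bar zh(z))>0$ for all these pairs. So the fixed points of $z\mapsto\Pi_D(z-h(z))$ on $D$ are exactly the eleven roots. Place $D$ inside $X$ by a similarity, and extend the maps by first projecting onto $D$. The resulting family is compact and uniformly Lipschitz.

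**An action on a tree.** Suppose two candidates suffice at every positive accuracy. By compactness, a point of small enough residual is close to a unique root. We obtain an open cover $B=O_1\cup O_2$ with a continuous choice of root on each set.

In the universal cover of $B$, take the connected components of the preimages of $O_1$ and $O_2$. Their intersection graph is bipartite. It is a tree, because the nerve of a cover of a simply connected polyhedron by connected open sets is simply connected. The group $\Gamma$ acts on this tree without inverting edges.

On the universal cover the roots can be numbered, and each component selects one number. Hence the stabilizer of any vertex fixes one of the eleven numbers. The commutator subgroup $[\Gamma,\Gamma]$ acts on them through the alternating groups $A_6\times A_5$, and fixes none. It now suffices to show that $[\Gamma,\Gamma]$ fixes a vertex.

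**Case 1: some standard braid generator has an axis.** All generators in the same factor are conjugate, so they all have axes. Commuting elements with axes share their axis. The commutation graph of the generators is connected for five or more strands, so they all share one axis.

The other factor commutes with these generators and therefore also acts on this axis by translations. Thus $[\Gamma,\Gamma]$ fixes the axis pointwise.

**Case 2: every standard generator fixes a vertex.** If $a$ and $b$ commute, then $b$ preserves $\operatorname{Fix}a$. It therefore fixes the vertex of $\operatorname{Fix}a$ nearest to any of its own fixed vertices, so the two fixed subtrees meet.

If instead $aba=bab$, then $(ab)^3=(aba)^2$. With $k=\operatorname{dist}(\operatorname{Fix}a,\operatorname{Fix}b)$, and since $\operatorname{Fix}a\subset\operatorname{Fix}a^2$,
$$6k=3\|ab\|=2\|aba\|=2\|a^2b\|\le4k.$$
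Hence $k=0$. The fixed subtrees of the generators intersect pairwise, so $\Gamma$ fixes a vertex.

Both cases give a contradiction. ∎
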